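# Learning Causal Models without Independent Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is recorded under several conditions, we would like to learn both its causal graph and which conditions share which mechanisms. The main theorem of Mameche, Kaltenpoth and Vreeken [1] states that their Gaussian Process score recovers both in the limit of many contexts, provided that the mechanisms change independently. We give a simpler proof that uses neither the limit nor the independence and does not pass through Markov equivalence. Functions in the RBF kernel space vanish at infinity, and as a result the tails of a single context already determine its mechanisms. For Gaussian noise, this comes down to the fact that a bounded polynomial is constant. We also cover arbitrary noise densities, without smoothness, support or moment conditions.

## 1 Introduction

Data often come from several contexts, such as hospitals or experiments, between which some causal mechanisms differ. The LINC method [1] describes such data by a directed acyclic graph (DAG) and, for each variable, a partition of the contexts into groups with a common mechanism. Its main guarantee [1, Thm. 3.2] is that the best-scoring graph and partitions are the true ones, with probability tending to one as the number of contexts grows.

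The argument in [1] first identifies the Markov equivalence class and the partitions. It then argues that a reversed edge alters a partition once suitable contexts have occurred. Finally, it uses the independence of the changes to obtain such contexts in the limit. Independence, however, also holds when no mechanism ever changes. A complete proof must therefore identify the graph from one distribution, a question that [1, App. A.5] leaves open. We start with this case, which makes the three stages unnecessary.

For an illustration, suppose that both $X\to Y$ and $Y\to X$ explain one distribution, with bounded continuous functions $f,g$ and centered Gaussian noise. Comparing log-densities gives

$$\frac{x^2}{\sigma_1^2}+\frac{(y-f(x))^2}{\sigma_2^2}=\frac{(x-g(y))^2}{\tau_1^2}+\frac{y^2}{\tau_2^2}+\text{const}.$$

Fix $x$ and let $y$ grow. The first term on each side stays bounded, so the coefficients of $y$ in the second terms agree. This says that $f(x)=0$, and there was no edge.

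We turn this observation into a proof in two steps. One context determines its mechanisms (Theorem 3.1), and by compactness the score inherits this uniqueness (Theorem 3.2). As in the original proof, we work with the population form of the score. Appendix A contains the full proofs, which use no result of [1] and no earlier identifiability theorem.

## 2 Causal Model and Assumptions

We adopt the model of [1] and keep the numbering of its assumptions.

### 2.1 Problem Setting

We observe continuous variables $X=(X_1,\dots,X_d)$ in a finite nonempty set $\mathcal C$ of contexts. Their law $P^c$ in context $c$ has a density. A *structure* $(G,\mathbf\Pi)$ consists of a DAG $G$ with parent sets $\mathrm{pa}_i^G$ and a partition $\Pi_i$ of $\mathcal C$ for each variable. The true structure is $(G^*,\mathbf\Pi^*)$.

The mechanisms form a finite mixture, meaning that the true functions of $X_i$ come from a finite set $F_i$. The system is causally sufficient, meaning that its noise variables are jointly independent.

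### 2.2 Gaussian Process Functional Model

For a nonempty set $S$ of variables, let $\mathcal H_S$ be the reproducing kernel Hilbert space of $\kappa(x,x')=\exp(-\|x-x'\|^2/2l)$ on $\mathbb R^S$, with norm $\|\cdot\|_\kappa$. We let $\mathcal H_\emptyset$ consist of the constants, to which we assign norm zero. We regard all these functions as functions on $\mathbb R^d$.

**Assumptions 1 and 2** (Functional Model, Sufficient Capacity). In each context $c\in\pi\in\Pi_i^*$,

$$X_i=f_i^{\pi}(X)+N_i,\qquad f_i^\pi\in\mathcal H_{\mathrm{pa}_i^{G^*}},$$

where the law of $N_i$ does not depend on $c$.

**Assumption 3** (Causal Minimality). Each $f_i^\pi$ depends on every parent of $X_i$.

**Assumption 4** ($\Pi$-Faithfulness). Distinct groups of $\Pi_i^*$ have distinct functions.

Assumption 5 of [1] asks that the group labels of a random context be pairwise independent. We will not need it.

## 3 Learning Mechanisms One Context at a Time

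We first write out the score and then state our results.

### 3.1 Measuring Fit and Complexity

LINC charges each mechanism a negative log-likelihood, a squared norm and a log-determinant [1, Eq. (6)]. Its guarantees are derived for the population form [1, Eq. (9)], in which fit is a Kullback–Leibler divergence and the model cost is proportional to a hyperparameter $\lambda$. We use $\lambda$ in this sense only, although [1] also uses the letter for the kernel amplitude.

Let $\mathcal Q$ be the family of noise densities that the likelihood allows. It may be any family containing the true noise densities. For standard GP regression it consists of centered Gaussians.

A *candidate* with structure $(G,\mathbf\Pi)$ selects $g_i^\pi\in\mathcal H_{\mathrm{pa}_i^G}$ and $q_i^\pi\in\mathcal Q$ for each $i$ and each $\pi\in\Pi_i$. Writing $g_i^c,q_i^c$ for the choices that apply in context $c$, it predicts the law $Q^c$ with density $\prod_i q_i^c(x_i-g_i^c(x))$. The score of a structure is the infimum over its candidates,

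$$L(G,\mathbf\Pi)=\inf_{g,q}\Big[\sum_{c\in\mathcal C}D_{\rm KL}(P^c\,\|\,Q^c)+\lambda\Big(\sum_i\sum_{\pi\in\Pi_i}\|g_i^\pi\|_\kappa^2+R(G,\mathbf\Pi)\Big)\Big],\tag{1}$$

and $(\widehat G,\widehat{\mathbf\Pi})$ denotes a minimizer of $L$.

In LINC, the cost $R$ adds up one term $\frac12\log\det(I+\sigma^{-2}K_S)$ per variable and group. Here $K_S$ is the Gram matrix of the parents $S$ on a sample of at least two points, and $K_\emptyset$ is the all-ones matrix. Since a population score does not specify this sample, we allow either one fixed reference sample or the pooled samples of the group's own contexts.

We need just one property of this cost. We call $R\ge0$ *$\delta$-increasing* if adding an edge or splitting a group raises it by at least $\delta>0$.

### 3.2 Identifiability Results

Call a function *tame* if it is real analytic and, on each line parallel to a coordinate axis, has the same finite limit in both directions. All functions in $\mathcal H_S$ are tame.

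A *representation* of a random vector $X$ is a tuple $(f_1,\dots,f_d)$ of tame functions with two properties. The residuals $X_i-f_i(X)$ are jointly independent, and in some ordering of the variables each $f_i$ depends only on variables that precede $X_i$.

**Theorem 3.1** (Identifiability from one context). *If $X$ has a density and $f,g$ are representations of $X$, then every $f_i-g_i$ is constant.*

A wrong structure might still approximate the data well without representing it exactly. The norm in Eq. (1) rules this out.

**Theorem 3.2** (Identifiability by the score). *Let Assumptions 1–4 hold, and fix $G^*$, the sets $F_i$, the noise laws, and numbers $\delta,B>0$. There is a $\lambda_0>0$ with the following property. For every $\mathcal C$, every $\delta$-increasing $R$ with $R(G^*,\mathbf\Pi^*)\le B$, and every $0<\lambda<\lambda_0$, the unique minimizer of $L$ is $(G^*,\mathbf\Pi^*)$.*

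The main theorem of [1] follows, however the contexts are drawn.

**Corollary 3.3** ([1, Thm. 3.2]). *Let Assumptions 1–4 hold and let $R$ be the log-determinant cost. For sufficiently small $\lambda$,*

$$P(\widehat G=G^*,\ \widehat{\mathbf\Pi}=\mathbf\Pi^*)=1$$

*for every number of contexts, and hence also as $|\mathcal C|\to\infty$. With a fixed reference sample, one threshold for $\lambda$ serves all $\mathcal C$. With pooled samples, the threshold may depend on the contexts and their samples, as it does in [1, App. A.2].*

Theorems 3.1 and 3.3 of [1] assert recovery of the equivalence class and partitions, and a lower bound on the probability above. They are therefore consequences as well.

## 4 Related Work

Many approaches orient edges through variation between contexts. They rely on sparse shifts [2], independent changes [3], independently drawn mechanisms [4], or shifts in the noise [5]. The time series extension of LINC also assumes independent changes [6]. Our argument requires no variation.

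The closest earlier results concern additive noise models for a single distribution. Hoyer et al. [7] show that a reversible model must satisfy a differential equation. Zhang and Hyvärinen [8] classify the exceptions and obtain identifiability for non-invertible functions, assuming among other things three times differentiable densities. Peters et al. [9] pass from two variables to DAGs, and their Corollary 31 identifies the graph of nonlinear models with Gaussian noise.

The Gaussian case of Theorem 3.1 is thus known in substance. Our proof of it needs neither the differential equation nor a reduction to two variables. It is related to the observation of Rolland et al. [10] that the log-density has constant curvature along a sink variable.

For general noise, we borrow from [9] the idea of conditioning down to two variables, and replace the differential equation by a comparison of two tails. Arguments based on supports [11] and on extreme values [12] have been used for other causal models. We are not aware of an earlier proof of Theorem 3.1 for arbitrary densities.

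Population scores with a small penalty weight appear in Brouillard et al. [13], on which the proof in [1] builds. Nowzohour and Bühlmann [14] prove consistency of a penalized likelihood when identifiability is assumed. Our compactness step adapts the standard convergence argument for Tikhonov regularization [15].

## 5 Discussion and Conclusion

The guarantee of LINC follows from its function class. Once this is seen, the proof needs no equivalence classes, no analysis of how reversed edges alter partitions, and no probabilistic model of the contexts.

Like the original analysis, ours gives no finite-sample rates. Tails are hard to observe, so independent changes may still help considerably in practice. They also remain relevant for linear Gaussian mechanisms, which lie outside the model studied here.

## A Theory

### A.1 Background

We use four standard facts.

**(F1)** Every $g\in\mathcal H_S$ is real analytic [16]. For $S\ne\emptyset$ it vanishes at infinity in $\mathbb R^S$, because the bound $|g(x)|\le\|g\|_\kappa$ makes it a uniform limit of finite kernel expansions. Hence it is tame.

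**(F2)** For $S\neq\emptyset$, a bounded sequence $g_n$ in $\mathcal H_S$ has a weakly convergent subsequence. Along it, $g_n\to g\in\mathcal H_S$ pointwise and $\|g\|_\kappa\le\liminf\|g_n\|_\kappa$.

**(F3)** A real analytic function on $\mathbb R^m$ that vanishes on a set of positive Lebesgue measure is zero [17].

**(F4)** Distinct translates of a probability law on $\mathbb R$ are distinct. In particular, suppose that $f(V)+N=g(V)+N'$, with each of $N,N'$ independent of $V$. Conditioning on $V$ shows that $f(V)-g(V)$ is almost surely constant. If $V$ has a density and $f,g$ are analytic, then $f-g$ is constant by (F3).

### A.2 Proof of Theorem 3.1

We show that two representations $f,g$ of $X$ differ only by constants. The Gaussian case comes first, since it is all that standard GP regression requires.

*Proof for Gaussian residuals.* Move the means of the residuals into the functions, and let $\sigma_j^2,\tau_j^2$ be their variances. The two formulas for the density of $X$ are continuous, so for all $x$,

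$$\sum_j\frac{(x_j-f_j(x))^2}{\sigma_j^2}=\sum_j\frac{(x_j-g_j(x))^2}{\tau_j^2}+\text{const}.$$

Vary $x_i=t$ and fix the other coordinates. The terms with $j\ne i$ stay bounded, and $f_i,g_i$ do not involve $t$. Thus the polynomial $(t-f_i)^2/\sigma_i^2-(t-g_i)^2/\tau_i^2$ is bounded. Its quadratic and linear coefficients must vanish, which gives $\sigma_i=\tau_i$ and $f_i=g_i$. ∎

For general noise, we begin with two variables.

**Lemma A.1** (No edge is reversible). *Let $(X,Y)$ have a density on $\mathbb R^2$, and let $f,g$ be tame. If*

$$Y=f(X)+N,\quad N\perp\!\!\!\perp X,\qquad\text{and}\qquad X=g(Y)+N',\quad N'\perp\!\!\!\perp Y,$$

*then $f$ and $g$ are constant.*

*Proof.* If one function is constant, then $X\perp\!\!\!\perp Y$, and the other is constant by (F4). So suppose that neither is. Moving a constant into $N$, assume $f(\pm\infty)=0$.

Let $u=\operatorname{ess\,sup}X\le\infty$ and $t<u$. The two equations give two expressions for the density of $Y$ given $X>t$:

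$$p_Y(y)\,\frac{P(N'>t-g(y))}{P(X>t)}=\mathbb E\big[p_N(y-f(X))\mid X>t\big].\tag{2}$$

Translation is continuous in $L^1$, so as $t\uparrow u$ the right side converges in $L^1$ to the probability density $p_N(\cdot-f(u))$.

Suppose that $u<\infty$, and let $m=\operatorname{ess\,sup}N'$. By independence, $g(Y)+m\le u$ almost surely. By (F3), the inequality is almost surely strict. The left side of Eq. (2) vanishes once $t\ge g(y)+m$, so it tends to zero almost everywhere. This contradicts the $L^1$ convergence. Hence $u=\infty$, and the limit is $p_N$.

Along some sequence $t\to\infty$, the convergence holds almost everywhere. The fraction in Eq. (2) is nondecreasing in $g(y)$. Therefore $p_N=w\,p_Y$, where for all $y,y'$ outside a $P_Y$-null set,

$$g(y)\le g(y')\ \Longrightarrow\ w(y)\le w(y').$$

Now apply the same argument to $(-X,Y)$. This replaces $g$ by $-g$, and it leaves $w=p_N/p_Y$ unchanged because $f(-\infty)=0$ too. So $g(y)\le g(y')$ also implies $w(y)\ge w(y')$. Thus $w$ is constant, and $Y$ has the same law as $N$.

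The characteristic functions then satisfy $\varphi_N=\varphi_{f(X)}\varphi_N$. Hence $\varphi_{f(X)}=1$ near zero, and $f(X)=0$ almost surely. By (F3) we get $f=0$, a contradiction. ∎

*Proof of Theorem 3.1.* We use induction on $d$, the case $d=1$ being trivial. Let $N_i,N_i'$ be the residuals of $f,g$. Number the variables in the order of $g$, and let $X_k$ be last in the order of $f$. Then $N_k$ is independent of $(X_i)_{i\ne k}$, and each $N_j'$ is independent of $(X_i)_{i<j}$.

We claim, successively for $j=d,\dots,k+1$, that $f_k$ does not depend on $x_j$ and $g_j$ does not depend on $x_k$. Put $Z=(X_i)_{i<j,\,i\ne k}$. By the claim for larger indices,

$$X_k=f_k(Z,X_j)+N_k,\qquad X_j=g_j(Z,X_k)+N_j'.$$

For $P_Z$-almost every $z$, Lemma A.1 applies to $(X_j,X_k)$ given $Z=z$. So $\partial_jf_k$ and $\partial_kg_j$ vanish on a set of positive measure, and (F3) proves the claim.

Now $f_k$ and $g_k$ are functions of $V=(X_i)_{i<k}$, and each of $N_k,N_k'$ is independent of $V$. By (F4), $f_k-g_k$ is constant. No function in either representation depends on $x_k$. Deleting $X_k$ therefore leaves two representations of the other $d-1$ variables, and the induction hypothesis applies. ∎

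### A.3 Proof of Theorem 3.2

We show that for small $\lambda$ the true structure is the unique minimizer. Candidates that keep up with the truth as $\lambda\to0$ converge to exact representations, to which Theorem 3.1 applies.

*Proof.* Suppose that no $\lambda_0$ exists. Then there are $\lambda_n\to0$, context sets $\mathcal C_n$, costs $R_n$ as in the theorem, and wrong structures $(G_n,\mathbf\Pi_n)$ that score no worse than the true structures $(G^*,\mathbf\Pi_n^*)$. For each, choose a candidate within $\lambda_n\delta/2$ of its score. The true mechanisms have zero divergence, so

$$\frac1{\lambda_n}\sum_cD_{\rm KL}(P^c\|Q_n^c)+\sum_{i,\pi}\|g_{i,n}^\pi\|_\kappa^2+R_n(G_n,\mathbf\Pi_n)\le\sum_{i,\pi^*}\|f_i^{\pi^*}\|_\kappa^2+R_n(G^*,\mathbf\Pi^*_n)+\frac\delta2.\tag{3}$$

The right side is bounded. Hence the norms are bounded and the sum of the divergences tends to zero. Membership in $\mathcal Q$ plays no further role, so for variables without parents in $G_n$ we move the constants into the noise and set $g_{i,n}^\pi=0$.

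**Passing to a limit.** Call a candidate group for $X_i$ *mixed* if it contains two contexts with different true functions for $X_i$. From each $\mathcal C_n$ select $2+\sum_i|F_i|$ *witness* contexts, allowing repetitions. Choose them so that every true function occurring in $\mathcal C_n$ occurs in a witness and, if there is a mixed group, two witnesses exhibit one.

Label the witnesses by their position in this list. Along a subsequence, the graph $G_n=G$, the true functions of each witness, and the pattern of which witnesses share which groups do not depend on $n$. By (F2), we may also assume that $g_{i,n}^c\to g_i^c\in\mathcal H_{\mathrm{pa}_i^G}$ pointwise for each witness $c$ and each $i$.

Let $X\sim P^c$ for a witness $c$. Pinsker's inequality bounds the total variation distance between $P^c$ and $Q_n^c$ by $\sqrt{D_{\rm KL}(P^c\|Q_n^c)/2}$. So the law of $X-g_n^c(X)$ is within $o(1)$ of the product law $\bigotimes_iq_{i,n}^c$. Since $X-g_n^c(X)\to X-g^c(X)$ pointwise, these product laws converge weakly to the law of $X-g^c(X)$, which is therefore a product too. Thus $g^c$ is a representation of $X$. Theorem 3.1 gives constants $a_i^c$ with

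$$g_i^c=f_i^c+a_i^c,\qquad q_{i,n}^c\to\operatorname{law}(N_i-a_i^c)\ \text{ weakly}.\tag{4}$$

**No edge is missing.** By Eq. (4) and Assumption 3, $g_i^c$ depends on every true parent of $X_i$. Hence $G\supseteq G^*$.

**No group is mixed.** Witnesses $c,c'$ in one candidate group for $X_i$ share their noise density, so $a_i^c=a_i^{c'}$ by Eq. (4) and (F4). They also share their function, so $f_i^c=f_i^{c'}$. By the choice of witnesses, there is no mixed group. By Assumption 4, $\mathbf\Pi_n$ refines $\mathbf\Pi_n^*$.

**Anything extra costs too much.** The wrong structure thus arises from the true one by adding edges and splitting groups, so

$$R_n(G,\mathbf\Pi_n)\ge R_n(G^*,\mathbf\Pi_n^*)+\delta.$$

If $X_i$ has a true parent, then $f_i^c$ and $g_i^c$ both tend to zero along $(t,\dots,t)$ as $t\to\infty$, so $g_i^c=f_i^c$. Otherwise $\|f_i^c\|_\kappa=0$. Every true group contains a witness, and witnesses from different true groups lie in different candidate groups. Therefore (F2) gives

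$$\liminf_n\sum_{i,\pi}\|g_{i,n}^\pi\|_\kappa^2\ge\sum_{i,\pi^*}\|f_i^{\pi^*}\|_\kappa^2.$$

The last two inequalities contradict Eq. (3). ∎

If $\mathcal Q$ consists of Gaussians, the limiting residuals are Gaussian as well. The first proof in A.2 then suffices, and Lemma A.1 can be skipped.

### A.4 Proof of Corollary 3.3

It remains to check that Theorem 3.2 applies to the log-determinant cost.

*Proof.* The matrix $A=I+\sigma^{-2}K_S$ is positive definite with positive entries. Each of the following operations replaces it by $\mathbb E[DAD^*]$ for a random diagonal unitary matrix $D$.

- To add a parent $j$, take $D_{aa}=\exp(\mathrm i\,\omega x_{aj})$, where $\omega\sim\mathcal N(0,1/l)$ and $x_a$ is the $a$-th sample point.
- To split a pooled sample, take $D_{aa}=1$ on one part and a common uniform random sign on the other. The result is block diagonal, with one block per part.

With probability one the sample points differ in every coordinate, and then $DAD^*$ is not deterministic. Strict concavity of $\log\det$ on positive definite Hermitian matrices gives

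$$\log\det\mathbb E[DAD^*]>\mathbb E\log\det(DAD^*)=\log\det A.$$

With a reference sample, a split simply adds a second copy of a positive term. In all cases $R$ strictly increases. Each $\mathcal C$ admits finitely many structures, so suitable $\delta$ and $B$ exist.

With a reference sample, moreover, $R=\sum_i|\Pi_i|\,r(\mathrm{pa}_i^G)$ for one fixed, positive, strictly increasing set function $r$. Then $\delta$ and $B=\sum_i|F_i|\,r(\mathrm{pa}_i^{G^*})$ can be chosen independently of $\mathcal C$. Theorem 3.2 gives both claims. ∎

### A.5 Discussion of Assumptions

The argument in [1, App. A.2] works with population divergences and lets the true model fit exactly. We made both conventions explicit in Section 3.1, and neither can simply be dropped.

**Population score.** Take one Gaussian variable whose mean is $0$ or $1$ according to an independent fair coin in each context. With a fixed number of observations per context, the best guess of each coin errs with a fixed probability $\varepsilon>0$. Any estimator then recovers the partition with probability at most $2(1-\varepsilon)^{|\mathcal C|}$, which tends to zero.

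**Well-specified likelihood.** Let $\mathcal Q=\{\mathcal N(0,1)\}$, so that fit is measured by the sum of mean squared residuals. Take $l=1$, $X$ uniform on $[1,2]$, and $Y=f(X)+\varepsilon U$, where $f(x)=e^{-x^2/2}$ and $U$ is independent and uniform on $[-1,1]$. In the true direction, the sum is at least $\operatorname{Var}X$. In the reverse direction, kernel expansions approximate the inverse of $f|_{[1,2]}$ uniformly, so for small $\varepsilon$ the sum can be made close to $\operatorname{Var}f(X)$. This is at most $e^{-1}\operatorname{Var}X$, since $|f'|\le e^{-1/2}$. The reversed graph thus beats the true one for all small $\lambda$.
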